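\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval on Multigraphs: The Capacity of Multi-Paths and Multi-Cycles, and Nearly Tight Bounds for Complete Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ non-colluding servers placed on the vertices of a graph without isolated vertices, with $r$ files stored on each edge. Meel, Kong, Maranzatto, Tamo and Ulukus bounded the capacity of this system and determined it for multi-paths with $N$ even. We give a new scheme, which needs no symmetric scheme for the underlying graph, and a converse that strengthens theirs. For every $r$, the two show that the capacity is $\frac{1}{N(1-2^{-r})}$ for all multi-paths and, more generally, for all forests of maximum degree at most three, and that it is
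$\frac{1}{N(1-2^{-r})}\cdot\frac{(N-1)(2^r-1)+1}{(N-1)(2^r-1)+2}$ for all multi-cycles. On every graph the rate $\frac{1}{N(1-2^{-r-1})}$ is achievable. For complete multigraphs with $N\ge4$ and $r\ge2$, this rate is optimal within a factor that is below $1.0083$ and is $1+O(4^{-r})$ uniformly in $N$.
\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one file from a set of servers, and no server may learn which file it is. Sun and Jafar \cite{SJ17} found the largest possible ratio of file size to download, called the \emph{capacity}, when the files are long and every server holds all of them.

Raviv, Tamo and Yaakobi \cite{RTY} replaced full replication by a graph, whose vertices are servers and whose edges are files held by their two endpoints. For simple graphs on $N$ vertices, the capacity is $\frac{2}{N+1}$ for the cycle \cite{BU19}, $\frac2N$ for the path \cite{Kong}, and $\frac5{12}$ for the star with four leaves \cite{YJ23}. General bounds were given by Sadeh, Gu and Tamo \cite{SGT23}. For the complete graph, Ge, Wang, Xu and Zhang \cite{Ge} placed the capacity between $(\frac43-o(1))\frac1N$ and $(N\sum_{i=2}^N 1/i!)^{-1}$.

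Meel, Kong, Maranzatto, Tamo and Ulukus \cite{Meel} considered the multigraph $G^{(r)}$, which has $r$ files on every edge of a simple graph $G$. We assume throughout that $G$ has $N$ vertices, none of them isolated. We write $D_r(G)$ for the reciprocal of the capacity of $G^{(r)}$, that is, the optimal download per retrieved bit, and we set
\begin{align}
q\triangleq 2^{-r},\qquad m\triangleq 2^r-1 .
\end{align}
The two theorems of \cite{Meel} state that
\begin{align}\label{eq:old}
2(1-q)\max\left(\frac{|E(G)|}{\Delta(G)},\nu(G)\right)\le D_r(G)\le \frac{2(1-q)}{R(G)} .
\end{align}
Here $\Delta(G)$ is the maximum degree, $\nu(G)$ is the matching number, and $R(G)$ is the rate of any scheme for $G$ with the \emph{symmetric retrieval property} (SRP), under which each of the two servers holding the desired file supplies half of it. The bounds meet for paths with $N$ even.

The extended version \cite{Kong} adds the bound $D_r(\mathbb K_N)\ge N-(N-1)q$ for complete graphs with $N\geq3$. For $r\ge2$, it leaves the capacity of odd multi-paths and of multi-cycles undetermined. Later schemes \cite{Ge,SK} save download by sometimes leaving a server unqueried. The best download reported for complete multigraphs is $N-2q$, by Shanbhag and Krishnan \cite{SK} (see Remark~\ref{rem:SK}). Since download $N$ is always achievable \cite{RTY} and is optimal in the limit $r\to\infty$ \cite{JJ}, the quantity to be determined is the saving $N-D_r(G)$. For $\mathbb K_N$ and large $r$, the earlier bounds on the saving differ by a factor of order $N$.

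This paper improves both sides of \eqref{eq:old}. Theorem~\ref{thm:lower} is a scheme and Theorem~\ref{thm:upper} is a converse, and both apply to every $G$ and every $r\ge1$. They have the following consequences.
\begin{itemize}
\item Every path, and more generally every forest of maximum degree at most three, has $D_r(G)=N(1-q)$. Every cycle has
\begin{align}\label{eq:cycle}
D_r(\mathbb C_N)=N(1-q)\left(1+\frac1{(N-1)m+1}\right).
\end{align}
\item Every graph has $D_r(G)\le N(1-q/2)$. For complete graphs with $N\ge3$ this is sharp to first order in $q$: we have $D_r(\mathbb K_N)=N(1-q/2-O(q^2))$, with an absolute implied constant. The saving is thus found within a factor $1+O(2^{-r})$.
\item For every fixed graph, the saving is $\Theta(2^{-r})$ as $r\to\infty$.
\end{itemize}
We do not determine the exact capacity of complete multigraphs with $N\ge4$, or of multi-stars with more than three leaves.

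\section{Problem Formulation}
Let $G=(V,E)$ be a simple graph with $|V|=N$ and no isolated vertices. The files $\cW=\{W_{e,j}:e\in E,\ j\in[r]\}$ are independent and uniform on $\F_2^L$. Server $v\in V$ stores $\cW_v=\{W_{e,j}: e\ni v,\ j\in[r]\}$. To obtain $W_\theta$, where $\theta\in E\times[r]$, the user draws queries $\cQ=(Q_v)_{v\in V}$ and receives an answer $A_v$ from each server. For each $\theta$ we require
\begin{align}
I(\cW;\cQ)=0,\qquad H(A_v\mid Q_v,\cW_v)=0\quad (v\in V),\label{eq:model}
\end{align}
together with
\begin{align}
&\textbf{[Reliability]}\quad H(W_\theta\mid (A_v)_{v\in V},\cQ)=0,\label{eq:rel}\\
&\textbf{[Privacy]}\quad \text{for each $v$, the law of $(Q_v,A_v,\cW_v)$ does not depend on $\theta$.}\label{eq:priv}
\end{align}
As in \cite{Meel}, the capacity is
\begin{align}
\sC\big(G^{(r)}\big)=\frac1{D_r(G)}\triangleq\sup\frac{L}{\sum_{v\in V}H(A_v)},
\end{align}
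where the supremum is over all $L$ and all schemes, linear or not.

We write $\mathbb P_n$, $\mathbb C_n$ and $\mathbb K_n$ for the path, cycle and complete graph on $n$ vertices, and $\mathbb K_{1,n}$ for the star with $n$ leaves. A \emph{block} of $G$ is a bridge or a maximal $2$-connected subgraph. The $j$-th unit vector of $\F_2^r$ is $\varepsilon_j$. For $n\ge3$, put
\begin{align}\label{eq:pi}
M_n\triangleq(n-1)m+1,\qquad \pi_n\triangleq q\left(1-\frac m{M_n}\right).
\end{align}
Since $qm=1-q$, we have $1-\pi_n=(1-q)(1+1/M_n)$.

\section{A Lower Bound on the PIR Capacity}

\subsection{Motivating Example}
Take the triangle on servers $1,2,3$ with $r=2$. Each server receives one coefficient vector in $\F_2^2$ for each of its two edges, and returns the corresponding combination of its four files. Suppose that the $j$-th file on the edge $\{3,1\}$ is wanted. Server $i$ receives $(x_{i-1},x_i)$, where $x_1$ and $x_2$ belong to the edges $\{1,2\}$ and $\{2,3\}$, while $x_0$ and $x_3=x_0+\varepsilon_j$ belong to the edge $\{3,1\}$. The three answers sum to the desired file.

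A server whose two vectors are zero need not answer, and we want this to happen often. The user picks $x_0$ uniformly, and then picks $(x_1,x_2)$ according to Table~\ref{tab}, where each $*$ is an independent uniform nonzero vector.

\begin{table}[h]
\centering
\caption{Law of $(x_1,x_2)$ given $x_0$, for $\mathbb C_3^{(2)}$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $(0,0)$ & $(0,*)$ & $(*,0)$ & $(*,*)$\\ \hline
$x_0=0$ & $1/7$ & $3/7$ & $0$ & $3/7$\\ \hline
$x_0=\varepsilon_j$ & $1/7$ & $0$ & $3/7$ & $3/7$\\ \hline
other $x_0$ & $1/7$ & $0$ & $0$ & $6/7$\\ \hline
\end{tabular}
\end{table}

Every server then sees the patterns $(0,0)$, $(0,*)$, $(*,0)$, $(*,*)$ with probabilities $\frac4{28},\frac3{28},\frac3{28},\frac{18}{28}$, whichever file is wanted. The scheme is therefore private. Each server is silent with probability $\frac17$, so the rate is $\frac7{18}$, whereas \eqref{eq:old} gives $\frac13$. Section~\ref{sec:upper} shows that $\frac7{18}$ is the capacity.

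\subsection{General Scheme}
Decoding by adding all answers goes back to \cite{chor,RTY}. The saving from zero queries is used in \cite{TSC} and, on graphs, in \cite{Ge,SK}. What is new here is the joint law of the queries. The next definition lists what this law must satisfy. It includes an empty request $\theta=\emptyset$, which will allow us to combine different blocks.

\begin{definition}[Admissible Vector]
A vector $p\in[0,1]^V$ is \emph{admissible} for $G$ if, for every $\theta\in(E\times[r])\cup\{\emptyset\}$, there are jointly distributed flags $s_v\in\{0,1\}$ and vectors $x_{v,e}\in\F_2^r$, for $v\in V$ and $e\ni v$, with the following properties.
\begin{itemize}
\item[(A1)] For each edge $e=uv$, the sum $x_{u,e}+x_{v,e}$ is $\varepsilon_j$ if $\theta=(e,j)$, and is $0$ if $\theta$ is not a file of $e$.
\item[(A2)] For each $v$, the law of the \emph{view} $(s_v,(x_{v,e})_{e\ni v})$ does not depend on $\theta$.
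\item[(A3)] For each $v$, we have $\Pr(s_v=1)=p_v$, and $s_v=1$ implies that $x_{v,e}=0$ for all $e\ni v$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $p\in[0,q]^V$. Suppose that every block $B$ of $G$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $B$ is a single edge;
\item[(b)] $B$ is a cycle of length $n$, and $p_v\le\pi_n$ for every vertex $v$ of $B$;
\item[(c)] $p_u+p_v\le q$ for every edge $uv$ of $B$.
\end{itemize}
Then
\begin{align}
\sC\big(G^{(r)}\big)\ge\frac1{N-\sum_{v\in V}p_v}.
\end{align}
In particular, the choice $p_v=q/2$ gives $\sC(G^{(r)})\ge\frac1{N(1-2^{-r-1})}$ for every $G$.
\end{theorem}

The proof uses one construction for case (b) and another for case (c).

\begin{lemma}\label{lem:cyc}
The constant vector $\pi_n$ is admissible for $\mathbb C_n$.
\end{lemma}

\begin{Proof}
Write $M=M_n$ and $\ell=qm/M=(1-q)/M$. Define a law $\mu$ on $\F_2^r\times\F_2^r$ by giving the patterns $(0,0)$, $(0,*)$, $(*,0)$, $(*,*)$ the probabilities
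\[
q-\ell=\pi_n,\qquad \ell,\qquad \ell,\qquad 1-q-\ell .
\]
Given the pattern, the entries $*$ are independent uniform nonzero vectors. Note that $\mu$ is invariant under swapping the two entries. We set $s_v=1$ exactly when both vectors of $v$ are zero. It then suffices to satisfy (A1) while giving each server a pair with law $\mu$.

\emph{The empty request.} Since $M\ge m+1=1/q$, the number $\rho=(1-q)/(1-1/M)$ is at most $1$. With probability $1-\rho$, give every edge the vector $0$. Otherwise, independently for each edge, give it $0$ with probability $1/M$ and a uniform nonzero vector with the remaining probability. Both endpoints receive the vector of the edge. An edge is nonzero with probability $1-q$, and each of the patterns $(0,*)$ and $(*,0)$ has probability $\rho\frac1M(1-\frac1M)=\ell$. Hence each server sees $\mu$.

\emph{The request $\theta=(e,j)$.} Number the servers $1,\dots,n$ along the cycle so that $e=\{n,1\}$. Server $i$ receives $(x_{i-1},x_i)$. For $i\in[n-1]$ the vector $x_i$ belongs to the edge $\{i,i+1\}$, while $x_0$ and $x_n$ belong to $e$. Take $x_0$ uniform and $x_n=x_0+\varepsilon_j$, so that (A1) holds. Given $x_0$, choose a set $Z\subseteq[n-1]$ as follows. With probability $1/M$, let $Z=[n-1]$. The remaining probability $(n-1)m/M$ is assigned in this way:
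\begin{itemize}
\item if $x_0=0$, then $Z=\{i\in[n-1]:i<t\}$ with probability $m/M$ for each $t\in\{1,\dots,n-1\}$;
\item if $x_n=0$, then $Z=\{i\in[n-1]:i\ge t\}$ with probability $m/M$ for each $t\in\{2,\dots,n\}$;
\item if neither holds, then $Z=\emptyset$.
\end{itemize}
Put $x_i=0$ for $i\in Z$, and let the $x_i$ with $i\in[n-1]\setminus Z$ be independent uniform nonzero vectors.

Consider server $1$. Given $x_0=0$, we have $x_1\ne0$ only for $t=1$, which has probability $m/M$. Given any particular nonzero value of $x_0$, we have $x_1=0$ only for $Z=[n-1]$, which has probability $1/M$. Hence $(x_0,x_1)$ has law $\mu$. Server $n$ is symmetric.

Now let $2\le i\le n-1$. Server $i$ sees $(0,*)$ exactly when $x_0=0$ and $t=i$, and it sees $(*,0)$ exactly when $x_n=0$ and $t=i$. Each event has probability $qm/M=\ell$. It sees $(0,0)$ when $Z=[n-1]$, when $x_0=0$ and $t>i$, or when $x_n=0$ and $t<i$. The total probability of these events is
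\[
\frac1M+\big((n-1-i)+(i-2)\big)\frac{qm}M=q\,\frac{(m+1)+(n-3)m}{M}=\pi_n .
\]
So server $i$ also sees $\mu$.
\end{Proof}

\begin{lemma}\label{lem:gen}
Let $B$ be a simple graph without isolated vertices. Every nonnegative vector $p$ with $p_u+p_v\le q$ on all edges $uv$ is admissible for $B$.
\end{lemma}

\begin{Proof}
For a vertex $a$ and an edge $ab$, put
\[
d_a=\frac{1-q}{1-p_a},\qquad \kappa_{ab}=\frac{1-q}{(1-p_a)(1-p_b)} .
\]
Both are at most $1$, because $(1-p_a)(1-p_b)\ge1-p_a-p_b\ge1-q$. We will give the view of $a$ the following law $\mu_a$. With probability $p_a$, the flag is $1$ and all vectors are zero. Otherwise, the flag is $0$ and the vectors are independent, each being a uniform nonzero vector with probability $d_a$ and zero with probability $1-d_a$.

\emph{The empty request.} Draw independent flags $s_a\sim\mathrm{Ber}(p_a)$ and edge coins $c_{ab}\sim\mathrm{Ber}(\kappa_{ab})$. Call the edge $ab$ \emph{active} if $s_a=s_b=0$ and $c_{ab}=1$. Each active edge gets a fresh uniform nonzero vector, and each other edge gets $0$. Both endpoints receive the vector of the edge. Given $s_a=0$, the edges $ab$ at $a$ are active independently, each with probability $(1-p_b)\kappa_{ab}=d_a$. Hence $a$ sees $\mu_a$.

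\emph{The request $\theta=(e,j)$, with $e=uv$.} We make two changes.

First, take $x_{u,e}$ uniform and $x_{v,e}=x_{u,e}+\varepsilon_j$. For $a\in\{u,v\}$, let $s_a=1$ with probability $p_a/q$ if $x_{a,e}=0$, and let $s_a=0$ in all other cases. The events $s_u=1$ and $s_v=1$ keep their probabilities $p_u$ and $p_v$, but they are now disjoint.

Second, for each common neighbor $w$ of $u$ and $v$, draw the pair $(c_{wu},c_{wv})$ with the same marginals as before, but with
\begin{align}
\Pr(c_{wu}=c_{wv}=1)=\tau_w\triangleq\frac{d_w^2}{1-p_u-p_v}.
\end{align}
These pairs, the remaining coins, the remaining flags, and the tuple $(x_{u,e},s_u,s_v)$ are mutually independent. All edges other than $e$ get their vectors by the earlier rule. Then (A1) and (A3) hold.

Such a pair of coins exists if $\kappa_{wu}\kappa_{wv}\le\tau_w\le\min(\kappa_{wu},\kappa_{wv})$. The first inequality holds because $(1-p_u)(1-p_v)\ge1-p_u-p_v$. By symmetry, the second reduces to $\tau_w\le\kappa_{wv}$, which is
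\begin{align}\label{eq:frechet}
(1-p_v)(1-q)\le(1-p_w)(1-p_u-p_v).
\end{align}
If $p_w\le p_v$, this follows from $p_u+p_v\le q$. If $p_w>p_v$, write the right side of \eqref{eq:frechet} as $(1-p_v)(1-p_u-p_w)+p_u(p_w-p_v)$ and use $p_u+p_w\le q$.

It remains to check the views. A vertex outside $\{u,v\}$ that is not a common neighbor is unaffected, since the flags and coins that determine its view have the same joint law as before.

Let $w$ be a common neighbor, and condition on $s_w=0$. Each of $wu$ and $wv$ is active with probability $d_w$, and both are active with probability $(1-p_u-p_v)\tau_w=d_w^2$. They are therefore active independently. Their status is a function of $(s_u,s_v,c_{wu},c_{wv})$, so it is also independent of the other edges at $w$. Hence $w$ sees $\mu_w$.

Finally, given $s_u=0$, the vector $x_{u,e}$ takes each of the $m$ nonzero values with probability $q/(1-p_u)=d_u/m$. The pairs $(s_w,c_{uw})$, for the neighbors $w\ne v$ of $u$, are independent of one another and of $(s_u,x_{u,e})$, and have the same laws as before. Hence $u$ sees $\mu_u$. The same argument applies to $v$.
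\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:lower}]
Decreasing entries preserves admissibility, because each flag can be multiplied by an independent Bernoulli variable. For a single edge $e=uv$, the vector $(q,q)$ is admissible: take $x_{u,e}$ uniform, define $x_{v,e}$ by (A1), and flag a server when its vector is zero. Together with Lemmas~\ref{lem:cyc} and~\ref{lem:gen}, this shows that the restriction of $p$ to each block is admissible.

We show by induction on the number of blocks that $p$ is admissible for $G$. If there are at least two blocks, write $G=G_1\cup G_2$, where $G_1$ is an end block and $G_2$ is the union of the other blocks. The two parts share at most one vertex. Given $\theta$, use the request $\theta$ on the part that contains this file, if there is one, and the request $\emptyset$ on any other part. If the parts are disjoint, sample them independently. If they share a vertex $a$, first draw $s_a\sim\mathrm{Ber}(p_a)$, and then sample the two parts independently from their conditional laws given $s_a$. Each part keeps its own law, so only (A2) at $a$ needs checking. Given $s_a$, the two halves of the view of $a$ are independent, and their conditional laws do not depend on $\theta$. Thus (A2) holds at $a$.

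The user now samples the flags and vectors independently of the files, and sends each server its view. Server $v$ answers
\begin{align}
A_v=\sum_{e\ni v}\sum_{j=1}^r x_{v,e}(j)\,W_{e,j}\in\F_2^L .
\end{align}

\emph{Reliability:} By (A1), $\sum_v A_v=W_\theta$.

\emph{Privacy:} By (A2), the law of $Q_v$ does not depend on $\theta$. Since $Q_v$ is independent of $\cW_v$, and $A_v$ is a fixed function of the two, \eqref{eq:priv} follows.

\emph{Rate:} By (A3), $A_v=0$ whenever $s_v=1$. Hence $H(A_v)\le H(s_v)+H(A_v\mid s_v)\le1+(1-p_v)L$. Summing over $v$ and letting $L\to\infty$ gives the bound.
\end{Proof}

\begin{remark}
We compare Theorem~\ref{thm:lower} with the scheme behind \eqref{eq:old}. The SRP forces $H(A_v)\ge L/2$ for every $v$, so the right side of \eqref{eq:old} is at least $N(1-q)$. Theorem~\ref{thm:lower} attains this value on every forest. If $G$ contains a cycle of length $n$, then Lemma~\ref{lem:local} below, with $r=1$, shows that the servers on the cycle send at least $(n+1)L/2$ bits. The right side of \eqref{eq:old} is then at least $(N+1)(1-q)$. So Theorem~\ref{thm:lower} is strictly better on every graph that is not a forest as soon as $2^r>N/2+1$, and on $\mathbb C_N$ for every $r\ge2$. It is also strictly better on $\mathbb K_N$ for all $N\ge3$ and $r\ge2$. Indeed, Corollary~\ref{cor:complete} below gives $1/R(\mathbb K_N)\ge2N/3$, so the right side of \eqref{eq:old} is at least $N$. We make no comparison in the remaining cases.
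\end{remark}

\begin{remark}
Using only condition (c) gives $D_r(G)\le N-q\,\alpha^*(G)$, where $\alpha^*(G)\ge N/2$ is the fractional independence number. For $r=1$, the corresponding bound with the ordinary independence number is due to \cite{SK}. The two parameters can be far apart: for $\mathbb K_N$ they are $N/2$ and $1$. For $r=1$, the choice $p_v=q/2$ gives the rate $\frac4{3N}$, which was obtained asymptotically in \cite{Ge}.
\end{remark}

\section{An Upper Bound on the PIR Capacity}\label{sec:upper}
The linear program of \cite{Meel}, like that of \cite{SGT23}, has one constraint for each edge. We add constraints for stars, cycles and cliques. Define
\begin{align}
\beta(\mathbb K_{1,n})&\triangleq\begin{cases}(n+1)(1-q),&1\le n\le3,\\ n+1-2^{n-1}q,&n\ge3,\end{cases}\\
\beta(\mathbb C_n)&\triangleq n(1-\pi_n),\qquad n\ge3,\\
\beta(\mathbb K_n)&\triangleq n(1-q)\sum_{t=1}^{n-1}\prod_{i=2}^{t}\frac1{im+1},\qquad n\ge2,
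\end{align}
where an empty product is $1$. The formulas agree wherever two of them apply. Let $\mathcal F(G)$ be the set of subgraphs of $G$, not necessarily induced, that are of one of these three types.

\begin{theorem}\label{thm:upper}
Let $r\ge1$, and let $(\eta_F)_{F\in\mathcal F(G)}$ be nonnegative weights with $\sum_{F:\,v\in V(F)}\eta_F\le1$ for every vertex $v$. Then
\begin{align}
\frac1{\sC\big(G^{(r)}\big)}\ge\sum_{F\in\mathcal F(G)}\eta_F\,\beta(F).
\end{align}
\end{theorem}

Placing weight $1/\Delta(G)$ on every edge, or weight $1$ on the edges of a maximum matching, recovers the converse in \eqref{eq:old}. We first combine the two theorems, and then prove Theorem~\ref{thm:upper}. We will use the fact that the components of an inclusion-minimal edge cover of $G$ are stars that partition $V$, each with between $1$ and $\Delta(G)$ leaves.

\begin{corollary}\label{cor:exact}
Suppose that the cycles of $G$ are pairwise vertex-disjoint, with lengths $n_1,\dots,n_t$ ($t\ge0$). Suppose also that the vertices on no cycle can be partitioned into stars of $G$ with one, two or three leaves. Then, for every $r\ge1$,
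\begin{align}
D_r(G)=(1-q)\left(N+\sum_{i=1}^t\frac{n_i}{(n_i-1)m+1}\right).
\end{align}
In particular, \eqref{eq:cycle} holds for all $N\ge3$, and $\sC(G^{(r)})=\frac1{N(1-2^{-r})}$ for every forest with $\Delta(G)\le3$, including every $\mathbb P_N$ with $N\geq2$.
\end{corollary}

\begin{Proof}
Every block is an edge or a cycle. Apply Theorem~\ref{thm:lower} with $p_v=\pi_{n_i}$ on the $i$-th cycle and $p_v=q$ elsewhere. Apply Theorem~\ref{thm:upper} with weight $1$ on each cycle and on each star of the partition. Both give the stated value.
\end{Proof}

The limit of three leaves cannot be raised in general, since $D_1(\mathbb K_{1,4})=\frac{12}5<\frac52$ by \cite{YJ23}.

\begin{corollary}\label{cor:complete}
Let $r\ge1$. Suppose that the triangles of $G$ have nonnegative weights that sum to $1$ at every vertex. This holds, for example, for every vertex-transitive graph that contains a triangle. Then
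\begin{align}\label{eq:tri}
1-\frac1{2^{r+1}-1}\le\frac{D_r(G)}N\le1-\frac1{2^{r+1}} .
\end{align}
For $N\ge4$, moreover,
\begin{align}\label{eq:KN}
1-\frac1{2^{r+1}}-\frac1{2(2m+1)(3m+1)}\le\frac{D_r(\mathbb K_N)}N\le1-\frac1{2^{r+1}} .
\end{align}
The ratio of the two bounds in \eqref{eq:KN} is $1+O(4^{-r})$, and it is at most $\frac{245}{243}<1.0083$ for $r\ge2$.
\end{corollary}

\begin{Proof}
The upper bounds on $D_r$ come from Theorem~\ref{thm:lower}. The triangle weights total $N/3$, and $\beta(\mathbb C_3)/3=2m/(2m+1)$, which gives \eqref{eq:tri}. For \eqref{eq:KN}, keep the terms $t\le3$ in $\beta(\mathbb K_N)$:
\[
\frac m{m+1}\left(1+\frac1{2m+1}+\frac1{(2m+1)(3m+1)}\right)=\frac{2m+1}{2(m+1)}-\frac1{2(2m+1)(3m+1)} .
\]
The lower bound divided by the upper bound is $1-\frac{m+1}{(2m+1)^2(3m+1)}$. This increases with $m$ and equals $\frac{243}{245}$ at $m=3$.
\end{Proof}

\begin{corollary}
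For every $G$ and every $r\ge1$,
\begin{align}
\frac N2\le2^r\big(N-D_r(G)\big)\le N\max\left(1,\frac{2^{\Delta(G)-1}}{\Delta(G)+1}\right).
\end{align}
\end{corollary}

\begin{Proof}
The first inequality is Theorem~\ref{thm:lower} with $p_v=q/2$. For the second, give weight $1$ to each star of a minimal edge cover, and note that $2^{n-1}/(n+1)$ increases with $n$.
\end{Proof}

\begin{remark}\label{rem:SK}
The rate $1/(N-2^{1-r})$ is stated for $\mathbb K_N^{(r)}$ in \cite[Sec.~IV-G]{SK}. For $N=3$ and $r\ge2$, this exceeds the capacity given by Corollary~\ref{cor:exact}. The discrepancy appears to come from a summation. The probabilities of a zero query listed there are $q,q^2,\dots,q^{N-1},q^{N-1}$. For $N\ge3$, their sum is $2q$ if $r=1$, but it is less than $2q$ if $r\ge2$. Our saving $Nq/2$ exceeds even the stated saving $2q$ for every $N\ge5$.
\end{remark}

Theorem~\ref{thm:upper} rests on the following local bound.

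\begin{lemma}\label{lem:local}
Every scheme for $G^{(r)}$ satisfies $\sum_{v\in V(F)}H(A_v)\ge\beta(F)L$ for every $F\in\mathcal F(G)$.
\end{lemma}

To prove it, fix a scheme. For a set of files $X\subseteq\cW$, define
\begin{align}
g_v(X)\triangleq1-\frac1LH(A_v\mid\cW_v\setminus X,Q_v).
\end{align}
By \eqref{eq:priv}, this number does not depend on $\theta$. It depends on $X$ only through $X\cap\cW_v$, and it does not increase when $X$ grows. Also $g_v(\emptyset)=1$, and $H(A_v)\ge(1-g_v(X))L$ for every $X$. Given $(\cW_v\setminus X,Q_v)$, the answer $A_v$ is a function of $X\cap\cW_v$, which is independent of $(\cW\setminus X,\cQ)$. Therefore, under every $\theta$,
\begin{align}\label{eq:g}
H(A_v\mid\cW\setminus X,\cQ)=(1-g_v(X))L .
\end{align}

The next lemma is the chain-rule argument of \cite{SJ17,BU19,SGT23,Ge}, stated for an arbitrary set of files. The proof in \cite{Meel} reveals the files of one edge one at a time, with all other files known. Our gain comes from keeping the other edges of $F$ unknown while doing so.

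\begin{lemma}\label{lem:order}
Let $W_\theta\in X\subseteq\cW$, and let $v_1,\dots,v_n$ be distinct servers that include every server storing a file of $X$. Let $Y_i$ be the set of files in $X\setminus\{W_\theta\}$ that $v_i$ shares with some $v_k$, $k>i$. Then
\begin{align}\label{eq:order}
\sum_{i=1}^n g_{v_i}(X)\le\sum_{i=1}^{n-1}g_{v_i}(Y_i).
\end{align}
\end{lemma}

\begin{Proof}
Work under the request $\theta$, and put $U=(\cW\setminus X,\cQ)$. The answers of the unlisted servers are functions of $U$. So by \eqref{eq:rel}, $W_\theta$ is a function of $U$ and $A_{v_1},\dots,A_{v_n}$. Also $H(W_\theta\mid U)=L$. By \eqref{eq:g},
\begin{align*}
L\sum_{i=1}^n\big(1-g_{v_i}(X)\big)&\ge H(A_{v_1},\dots,A_{v_n}\mid U)\\
&=L+\sum_{i=1}^nH(A_{v_i}\mid A_{v_1},\dots,A_{v_{i-1}},W_\theta,U)\\
&\ge L+\sum_{i=1}^nH(A_{v_i}\mid\cW_{v_1},\dots,\cW_{v_{i-1}},W_\theta,U)\\
&=L+L\sum_{i=1}^n\big(1-g_{v_i}(Y_i)\big).
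\end{align*}
The second inequality uses \eqref{eq:model}. The last line holds because the files of $v_i$ missing from the conditioning are exactly those in $Y_i$. Since $Y_n=\emptyset$, rearranging gives \eqref{eq:order}.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{lem:local}]
For an edge $e$ and $0\le k\le r$, write $e^k=\{W_{e,1},\dots,W_{e,k}\}$. We will use the implication
\begin{align}\label{eq:rec}
2h_k\le h_{k-1}+\delta\ \text{ for all }k\in[r]\quad\Longrightarrow\quad(m+1)h_r\le h_0+m\delta ,
\end{align}
which follows by iterating $h_k-\delta\le(h_{k-1}-\delta)/2$.

\emph{Edges.} Let $e=uv$ and $k\in[r]$. Apply Lemma~\ref{lem:order} with $X=e^k$ and $\theta=(e,k)$, in both orders of $u,v$. This gives
\begin{align}\label{eq:edge1}
g_u(e^k)+g_v(e^k)\le\min\big(g_u(e^{k-1}),g_v(e^{k-1})\big).
\end{align}
The minimum is at most the average, so
\begin{align}\label{eq:edge2}
g_u(e^k)+g_v(e^k)\le2^{1-k},\qquad0\le k\le r.
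\end{align}
For $k=r$ this is the claim for $\mathbb K_{1,1}$, which is \cite[Lemma~1]{Meel}.

\emph{Stars.} Let $F$ have center $o$, leaves $1,\dots,n$ with $n\ge2$, and edges $e_i=oi$. Put
\[
a_k=\frac1n\sum_{i=1}^n g_i(e_i^k),\qquad b_k=\frac1n\sum_{i=1}^n g_o(e_i^k),\qquad z=g_o(\cW).
\]
Then $\sum_{v\in V(F)}H(A_v)\ge(n+1-na_r-z)L$, so we must bound $na_r+z$. Averaging \eqref{eq:edge1} and \eqref{eq:edge2} gives
\begin{align}\label{eq:ab}
a_k+b_k\le b_{k-1}\quad(1\le k\le r),\qquad a_k+b_k\le2^{1-k}\quad(0\le k\le r).
\end{align}
For $i\ne j$, apply Lemma~\ref{lem:order} with $X=e_i^r\cup e_j^r$, $\theta=(e_i,r)$ and the order $i,o,j$. We obtain
\[
g_i(e_i^r)+g_o(X)+g_j(e_j^r)\le g_i(e_i^{r-1})+g_o(e_j^r).
\]
Since $z\le g_o(X)$, averaging over the ordered pairs $(i,j)$ gives
\begin{align}\label{eq:star}
2a_r+z\le a_{r-1}+b_r .
\end{align}
If $n=2$, add the inequality $2a_r+z\le2a_r+b_r$ and use \eqref{eq:ab}:
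\[
2(2a_r+z)\le a_{r-1}+2(a_r+b_r)\le(a_{r-1}+b_{r-1})+(a_r+b_r)\le4q+2q .
\]
Thus $2a_r+z\le3q$, as required.

If $3\le n\le r+2$, put $s=r-n+2$, so that $0\le s\le r-1$. Then
\[
na_r+z\le b_r+a_{r-1}+(n-2)a_r\le b_r+a_r+a_{r-1}+\dots+a_s\le b_s+a_s\le2^{n-1}q .
\]
The first step is \eqref{eq:star}, and the second holds because $a_k$ is nonincreasing in $k$. The third applies the first inequality of \eqref{eq:ab} for $k=r,r-1,\dots,s+1$, and the fourth is the second inequality of \eqref{eq:ab}.

If $n>r+2$, the same chain with $s=0$ gives $(r+2)a_r+z\le2$. Since $a_r\le1$, we get $na_r+z\le n-r\le2^{n-r-1}=2^{n-1}q$.

\emph{Cycles.} Let $F=\mathbb C_n$. Let $h_k$ be the average of $g_v(e^k\cup f^r)$ over the $2n$ triples $(v,e,f)$ in which $e$ and $f$ are the two edges of $F$ at $v$, in either order. Grouping the terms of $h_0$ by the edge $f$ and using \eqref{eq:edge2} gives $h_0\le q$.

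List the vertices along the cycle as $v_1,\dots,v_n$, and put $f_i=v_iv_{i+1}$ and $e=v_nv_1$. For $k\in[r]$, apply Lemma~\ref{lem:order} with $X=e^k\cup f_1^r\cup\dots\cup f_{n-1}^r$ and $\theta=(e,k)$. This gives
\begin{align*}
g_{v_1}(e^k\cup f_1^r)+g_{v_n}(e^k\cup f_{n-1}^r)+\sum_{i=2}^{n-1}g_{v_i}(f_{i-1}^r\cup f_i^r)
\le g_{v_1}(e^{k-1}\cup f_1^r)+\sum_{i=2}^{n-1}g_{v_i}(f_i^r).
\end{align*}
Averaging over the $2n$ ways of listing the cycle, we find
\[
2h_k\le h_{k-1}+(n-2)(h_0-h_r).
\]
By \eqref{eq:rec}, $(m+1)h_r\le h_0+m(n-2)(h_0-h_r)$, which is $M_nh_r\le(M_n-m)h_0$. Hence $h_r\le\pi_n$, and $\sum_{v\in V(F)}H(A_v)\ge n(1-h_r)L\ge\beta(\mathbb C_n)L$.

\emph{Cliques.} Let $F=\mathbb K_n$. For $r=1$, the bound below is that of \cite[Theorem~1.10]{Ge}. For $0\le t\le n-1$, let $\gamma_t$ be the average of $g_v(f_1^r\cup\dots\cup f_t^r)$ over all vertices $v$ of $F$ and all choices of distinct edges $f_1,\dots,f_t$ of $F$ at $v$. Thus $\gamma_0=1$. Fix $t\ge1$, and now let $h_k$ be the corresponding average of $g_v(f_1^k\cup f_2^r\cup\dots\cup f_t^r)$. Then $h_0=\gamma_{t-1}$ and $h_r=\gamma_t$.

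Take distinct vertices $v_1,\dots,v_{t+1}$ of $F$, and put $e=v_1v_{t+1}$. For $k\in[r]$, let $X$ consist of $e^k$ and all files on the other edges among these vertices, and apply Lemma~\ref{lem:order} with $\theta=(e,k)$. Here $Y_1$ consists of $e^{k-1}$ and $t-1$ whole edges, and for $2\le i\le t$ the set $Y_i$ consists of $t+1-i$ whole edges. Averaging over all such sequences of vertices gives
\[
2h_k+(t-1)\gamma_t\le h_{k-1}+\sum_{i=1}^{t-1}\gamma_i .
\]
By \eqref{eq:rec},
\begin{align}\label{eq:gamma}
(tm+1)\gamma_t\le\gamma_{t-1}+m\sum_{i=1}^{t-1}\gamma_i .
\end{align}
Let $\gamma_0^*=1$, and define $\gamma_t^*$ by equality in \eqref{eq:gamma}. The coefficients are nonnegative, so $\gamma_t\le\gamma_t^*$ by induction. We have $\gamma_0^*-\gamma_1^*=1-q$. For $t\ge2$, subtracting consecutive equalities gives
\[
(tm+1)(\gamma_{t-1}^*-\gamma_t^*)=\gamma_{t-2}^*-\gamma_{t-1}^* .
\]
Therefore $1-\gamma_{n-1}^*=(1-q)\sum_{t=1}^{n-1}\prod_{i=2}^t(im+1)^{-1}$, and $\sum_{v\in V(F)}H(A_v)\ge n(1-\gamma_{n-1})L\ge\beta(\mathbb K_n)L$.
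\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:upper}]
For any scheme, the condition on the weights and Lemma~\ref{lem:local} give
\[
\sum_{v\in V}H(A_v)\ge\sum_{F\in\mathcal F(G)}\eta_F\sum_{v\in V(F)}H(A_v)\ge L\sum_{F\in\mathcal F(G)}\eta_F\,\beta(F).
\]
Dividing by $L$ and taking the infimum over all schemes proves the theorem.
\end{Proof}

\end{document}
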